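# The Query Complexity of PAC Learning from Poisoned Data with Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Malicious noise puts a floor under the accuracy of every learner. If an adversary supplies a fraction $\eta$ of the training examples, no amount of data brings the excess error much below $\rho=\eta/(1-\eta)$. A natural remedy is to verify a few examples, that is, to find out whether they are genuine. This paper determines how many verifications are needed. For a class of VC dimension $d$ whose best error is at most $L$, reaching an excess error $\varepsilon$ below the floor with confidence $1-\delta$ takes on the order of

$$\rho\cdot\frac{(L+\varepsilon)\,(d+\log(1/\delta))}{\varepsilon^2}$$

verifications. This is the number of poisoned examples that accompany a clean sample of the usual size. The lower bound holds with unlimited data. Our upper bounds match it up to a constant when $\varepsilon$ is a logarithmic factor below $\rho$ and $L$, and in the realizable case at constant confidence. Otherwise they match it within one logarithm. The saving is available for every VC class. It can disappear if the learner must be proper, if its queries are non-adaptive, or if the adversary may overwrite genuine examples.

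## 1 Introduction

### 1.1 Background and Motivation

Consider training a classifier on records gathered from an open source, such as user reports of spam. Most records are genuine, but an attacker may add others, choosing both their features and their labels. This is the malicious noise model of Valiant (1985). Kearns and Li (1993) showed that it forces an error of order $\rho$, the odds that a record is forged. More data does not help, because the attacker can make two different targets generate the same observations.

In our example there is another resource. An analyst can trace a report to its source and establish whether it is genuine. Such checks are expensive, while unchecked reports are almost free.

Black and Ye (2025) formalized these checks as *verification queries*. They observed that any statistical task can be solved by verifying every sample, and asked for which tasks far fewer queries suffice. They answered the question for uniformity, identity and closeness testing. We answer it for PAC learning, where to our knowledge it was unresolved.

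There is reason to expect a negative answer. In active learning, the freedom to choose queries can be useless. A realizable class of VC dimension one may require $\Omega(1/\varepsilon)$ labels, as many as passive learning (Dasgupta, 2005; Hanneke and Yang, 2015).

### 1.2 Outline and Contributions

We begin with the limits of verification.

**Q1:** *How many verifications are unavoidable, even with unlimited unverified data?*

Section 2 shows that the answer is at least $\rho$ times the classical sample size $(L+\varepsilon)(d+\log(1/\delta))/\varepsilon^2$, up to a constant. Meeting this bound means spending only a constant number of queries per forged example, without knowing where the forged examples are.

**Q2:** *Can this be done for every VC class?*

Section 3 shows that it can, apart from a lower-order term. For $\varepsilon\le\rho\le1$, constant confidence, and ignoring logarithms, the comparison with existing methods is as follows.

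| Method | Verifications | When $L,\rho=\Theta(\varepsilon)$ |
|---|---|---|
| Verify every example | $d(L+\varepsilon)/\varepsilon^2$ | $d/\varepsilon$ |
| Verify a random subset and debias | $\rho d/\varepsilon^2$ | $d/\varepsilon$ |
| This paper, upper and lower bound | $\rho d(L+\varepsilon)/\varepsilon^2$ | $d$ |

Section 4 identifies three features of the setting without which the saving fails. All proofs are in Appendix A.

### 1.3 Related Work

Learning under adversarial contamination has mostly been studied without verification (Kearns and Li, 1993; Cesa-Bianchi et al., 1999; Bshouty et al., 2002). Recent work attains the optimal error with randomized hypotheses (Blanc, 2026) and addresses efficiency (Klivans et al., 2026). These results concern reaching the floor, whereas ours concern going below it.

Besides Black and Ye (2025), several works allow limited access to the truth. Gouleakis et al. (2018) verify records in order to certify or correct a computation. Charikar et al. (2017) combine untrusted data with a small trusted sample that the learner does not select. Bashari et al. (2025) calibrate a fixed outlier score by inspecting the most suspicious reference points and discarding only the confirmed outliers. We use the same device to leave the inlier sample intact.

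Label queries are a different resource, since they normally presuppose an uncorrupted distribution of features. This applies to learning with weak and strong labelers (Zhang and Chaudhuri, 2015) and to auditing (Sabato et al., 2013).

The closest techniques come from agnostic learning. Hanneke et al. (2024) and Hanneke (2025) isolate a small difficult region and learn on it separately. Related splits give fast rates with abstention (Bousquet and Zhivotovskiy, 2021; Neu and Zhivotovskiy, 2020). We follow this plan, but we must find the region while looking at very few inliers. Our rule for doing so is a damped form of Winnow (Littlestone, 1988), related to prediction with specialists (Freund et al., 1997). It runs alongside Weighted Majority (Littlestone and Warmuth, 1994).

Our realizable algorithm uses the three-hypothesis construction of Schapire (1990), which Awasthi et al. (2017) applied to crowdsourcing. Its analysis uses the majority-of-three theorem of Aden-Ali et al. (2024).

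## 2 Setup and Preliminary Results

### 2.1 Learning with Clean Data

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$ and satisfy the usual measurability conditions. Let $P$ be a distribution on $\mathcal X\times\{0,1\}$. We write $P[\psi]$ for an expectation under $P$, and $e_h(x,y)=\mathbb I[h(x)\ne y]$.

A randomized classifier is a function $\phi:\mathcal X\to[0,1]$, with error $\operatorname{err}(\phi)=P[\,|\phi(X)-Y|\,]$. The learner is told a number $L$ such that

$$\mathrm{OPT}:=\inf_{h\in\mathcal H}\operatorname{err}(h)\le L .$$

It *succeeds* if its output has error at most $\mathrm{OPT}+\varepsilon$. Throughout,

$$D=d+\log(1/\delta),$$

and $c,C$ are positive universal constants that may change from line to line.

With clean data, succeeding with probability $1-\delta$ requires $\Omega((L+\varepsilon)D/\varepsilon^2)$ examples for nontrivial classes. Empirical risk minimization (ERM) attains this up to a logarithm (Devroye et al., 1996).

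### 2.2 Learning with Poisoned Data and Verification

The examples $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, are generated in turn. At each step an independent coin is tossed.

- With probability $\lambda=1-\eta$, the example is an *inlier*, drawn afresh from $P$.
- With probability $\eta$, it is an *outlier*. It is chosen by an adversary who knows $P$, the algorithm, and all earlier examples and coins.

The learner knows $\eta\in(0,1)$ and receives the examples without the coins. It then makes adaptive *verification queries*, each revealing whether one chosen example is an inlier. We set $\rho=\eta/\lambda$, so that $1/\lambda=1+\rho$.

The *query complexity* $Q$ is the least number of queries with which some learner succeeds with probability at least $1-\delta$, against every adversary and every $P$ with $\mathrm{OPT}\le L$. The learner may use any finite $n$.

If $\varepsilon>\rho$, then $Q=0$. Indeed, ERM on the poisoned sample makes at most one extra inlier mistake per outlier, so its excess error is at most $\rho+o(1)$ as $n\to\infty$. We therefore consider $\varepsilon\le\rho$.

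### 2.3 The Unavoidable Cost

**Theorem 2.1.** *Let $d\ge2$, $L\le1/4$, $\varepsilon\le\min\{\rho,1\}/8$ and $\delta\le1/8$. For every class of VC dimension $d$,*

$$Q\ \ge\ c\,\rho\,\frac{(L+\varepsilon)D}{\varepsilon^2}.$$

*This holds even if the outliers are i.i.d.*

The adversary in the proof makes the law of the examples independent of the target. All information must then come from the queries, and each one carries only $O\big(\varepsilon^2/(\rho(L+\varepsilon))\big)$ nats.

## 3 Methods

### 3.1 Key Idea: Verifying Only What Would Change the Learner

Suppose a sequential learner ignores most of the examples it sees. We can protect it by verifying exactly those examples that would change its state, and skipping the confirmed outliers. The learner then evolves as it would on the inliers alone. The number of queries is at most the number of outliers plus the number of updates.

We therefore need a learner that updates rarely. Mistake-driven algorithms do, but in the agnostic case they only guarantee a constant multiple of $\mathrm{OPT}$. We repair this by letting the learner *defer* its prediction on a region of probability $O(L+\varepsilon)$. Outside this region, it will match the best hypothesis after about $d/\varepsilon$ inliers. The expensive estimation, at rate $1/\varepsilon^2$, is then confined to the deferred region.

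### 3.2 Two Simple but Insufficient Approaches

Take $\rho\le1$. One approach is to verify every example and learn from the inliers. This benefits from a small $L$, but not from a small $\rho$.

Another is to verify a random subset, estimate the outliers' contribution to each empirical error, and subtract it. This is the difference estimator of survey sampling, also used in prediction-powered inference (Angelopoulos et al., 2023). It needs about $\rho d/\varepsilon^2$ queries, so it benefits from a small $\rho$, but not from a small $L$.

To obtain both savings, the random checks must be concentrated on a region of mass $O(L+\rho)$. The obvious candidate is the set where the plausible hypotheses disagree. For a general class, however, this set can be the whole space.

### 3.3 The Verify-and-Defer Method

Define

$$\tau=L+\varepsilon,\qquad \Lambda=d\log\frac{2(1+\rho)}{\varepsilon}+\log\frac1\delta,\qquad n_1=\Big\lceil\frac{C_0\Lambda}{\lambda\varepsilon}\Big\rceil,\qquad n_2=\Big\lceil\frac{\tau D}{\lambda\varepsilon^2}\Big\rceil,$$

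where $C_0$ is a large constant. The method uses three consecutive blocks of examples, of sizes $n_1$, $n_1$ and $n_2$.

---

**Algorithm 1 (locating the deferred region).**

1. Form a finite set $\mathcal F\subseteq\mathcal H$ containing one hypothesis for each labeling that $\mathcal H$ induces on the first block. No queries are made. For $h\in\mathcal F$, set $u_h=1$ and $w_h=1/|\mathcal F|$.

2. For each example $(X_t,Y_t)$ of the second block, $t=1,\dots,n_1$:

   (a) Let $g_t$ be the majority vote of $\mathcal F$ under the weights $u$, with ties resolved as $1$. Define the *dissent* $s_t$ and the *commitment* $a_t$ by
   $$s_t(x)=\sum_{h:\,h(x)\ne g_t(x)}w_h,\qquad a_t(x)=\frac1{\max\{1,s_t(x)\}}.$$

   (b) Call the example *suspect* if $g_t(X_t)\ne Y_t$ or $s_t(X_t)>1$. Verify it if it is suspect. Unless it is a suspect inlier, go to the next example.

   (c) If $g_t(X_t)\neq Y_t$, halve $u_h$ for each $h$ with $h(X_t)\ne Y_t$, and multiply $w_h$ by $2^{a_t(X_t)}$ for each $h$ with $h(X_t)=Y_t$.

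   (d) If $g_t(X_t)=Y_t$, multiply $w_h$ by $2^{-a_t(X_t)/2}$ for each $h$ with $h(X_t)\ne Y_t$.

3. Output $\displaystyle G=\frac1{n_1}\sum_t a_tg_t$ and the deferral probability $\displaystyle W=\frac1{n_1}\sum_t(1-a_t)$.

---

**Algorithm 2 (learning on the deferred region).**

1. Keep each example of the third block independently with probability $W(X_t)$. Let $K$ be the set of kept indices.

2. Set $\pi=\rho/\tau$. For each $t\in K$, draw an independent $N_t\sim\mathrm{Poisson}(\pi)$, and verify the example if $N_t\ge1$.

3. Let $\hat h\in\mathcal F$ minimize
$$\hat R(h)=\sum_{t\in K}e_h(Z_t)-\frac1\pi\sum_{t\in K:\ t\text{ is an outlier}}N_t\,e_h(Z_t).$$

4. Output $\phi=G+W\hat h$.

---

Only verified examples contribute to the second sum in $\hat R$, so the learner can compute it. The classifier $\phi$ picks a round $t$ at random, predicts $g_t(x)$ with probability $a_t(x)$, and otherwise predicts $\hat h(x)$.

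The analysis rests on the following deterministic property of Algorithm 1.

**Lemma 3.1.** *For any sequence of examples, let $\mathcal I$ be the set of inlier rounds, and let $M$ be the number of $t\in\mathcal I$ with $g_t(X_t)\ne Y_t$. For every $h\in\mathcal F$:*

*(a) $M\le3\big(\log_2|\mathcal F|+\sum_{t\in\mathcal I}e_h(Z_t)\big)$.*

*(b) At most $5M+4$ inliers are suspect.*

*(c) With all functions evaluated at $X_t$,*

$$\sum_{t\in\mathcal I}a_t\Big(\mathbb I[g_t\ne Y_t,\ h=Y_t]-\tfrac12\,\mathbb I[g_t=Y_t,\ h\ne Y_t]\Big)\le\log_2\big(|\mathcal F|(1+M)\big).$$

Parts (a) and (b) bound both the number of queries and the size of the deferred region. Part (c) says that no hypothesis gains much where the learner commits.

**Theorem 3.2.** *Let $\varepsilon\le\min\{\rho,1/2\}$ and $\delta\le1/2$. Run Verify-and-Defer with $\varepsilon$ and $\delta$ divided by a suitable constant. For every class of VC dimension $d$, it succeeds with probability at least $1-\delta$ using*

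$$q\le C\Big(\frac{\rho LD}{\varepsilon^2}+\frac{(\rho+L)\Lambda}{\varepsilon}\Big)\ \text{ queries}\qquad\text{and}\qquad n\le C(1+\rho)\Big(\frac{LD}{\varepsilon^2}+\frac{\Lambda}{\varepsilon}\Big)\ \text{ examples.}$$

The saving in queries costs almost no additional data. The expected number of inliers, $n/(1+\rho)$, is the clean sample size apart from a logarithm in the second term.

### 3.4 The Realizable Case

When $L=0$, the second term in Theorem 3.2 dominates. A different algorithm removes its logarithm.

**Theorem 3.3.** *If $L=0$, $\delta=1/8$ and $\varepsilon\le\min\{\rho,1/2\}$, then $Q\le C\rho d/\varepsilon$. The learner asks its queries in two batches and outputs a deterministic classifier.*

Together, the three theorems answer Q1 and Q2.

**Corollary 3.4.** *Under the assumptions of Theorem 2.1, let $Q^*=\rho(L+\varepsilon)D/\varepsilon^2$ and $\ell=\log(2(1+\rho)/\varepsilon)$. Then $cQ^*\le Q\le C\ell\,Q^*$. Moreover, $Q=\Theta(Q^*)$ in each of the following cases:*

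1. *$\varepsilon\ell\le\min\{\rho,L\}$;*
2. *$\log(1/\delta)\ge d\ell$;*
3. *$L=0$ and $\delta=1/8$.*

For fixed $\rho,L>0$, the first case covers all sufficiently small $\varepsilon$.

## 4 When the Saving Fails

Theorem 3.3 shows that $O(d)$ queries reduce the error below the floor by any fixed factor. Each of the following changes to the setting invalidates that theorem.

**Proposition 4.1.** *Let $L=0$, $\delta=1/8$ and $\varepsilon\le c\min\{\rho,1\}$. In each case below, there is a class of VC dimension at most two for which the stated number of queries is necessary, regardless of the sample size.*

1. *If the output must belong to $\mathcal H$, then $\Omega(1/\varepsilon)$ queries are necessary.*
2. *If the adversary may instead inspect the examples and overwrite an expected $O(\varepsilon)$ fraction of their labels, and queries reveal overwriting, then $\Omega(1/\varepsilon)$ queries are necessary.*
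3. *If all queries must be chosen before any is answered, then $\Omega(\min\{\rho^2/\varepsilon^2,\,1/\varepsilon\})$ queries are necessary.*

The second case explains the contrast with active learning. An adversary who only inserts examples cannot hide the inliers that a classifier gets wrong, so the learner always knows where to look. The third case shows that the two batches in Theorem 3.3 cannot be reduced to one.

## 5 Discussion

We have shown that learning below the malicious noise floor costs about $\rho$ verifications per example of an ordinary clean sample. The cost depends on the class only through its VC dimension.

Two gaps remain. Outside the three cases of Corollary 3.4, the bounds can differ by the factor $\ell$, and we do not know whether it is needed. We also have not located the point between $\rho/8$ and $\rho$ at which the query complexity drops to zero.

Our results are statistical. Algorithm 1 maintains weights on a set of size exponential in $d$, and the algorithm of Theorem 3.3 solves nine constrained ERM problems. It would be useful to know what is achievable in polynomial time for classes such as halfspaces. We have also assumed that verification is always correct. Allowing the verifier to err is a natural next step.

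## References

- Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. Majority-of-three: The simplest optimal learner? *COLT*, 2024.
- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. Prediction-powered inference. *Science*, 2023.
- Awasthi, P., Blum, A., Haghtalab, N., and Mansour, Y. Efficient PAC learning from the crowd. *COLT*, 2017.
- Bashari, M., Sesia, M., and Romano, Y. Robust conformal outlier detection under contaminated reference data. *ICML*, 2025.
- Black, H. and Ye, C. Distribution testing in the presence of arbitrarily dominant noise with verification queries. Preprint, 2025.
- Blanc, G. Robust learning with optimal error. Preprint, 2026.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Bousquet, O. and Zhivotovskiy, N. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
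- Bshouty, N., Eiron, N., and Kushilevitz, E. PAC learning with nasty noise. *Theoretical Computer Science*, 2002.
- Cesa-Bianchi, N., Dichterman, E., Fischer, P., Shamir, E., and Simon, H. U. Sample-efficient strategies for learning in the presence of noise. *JACM*, 1999.
- Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.
- Dasgupta, S. Coarse sample complexity bounds for active learning. *NIPS*, 2005.
- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. *STOC*, 1997.
- Gouleakis, T., Tzamos, C., and Zampetakis, M. Certified computation from unreliable datasets. *COLT*, 2018.
- Hanneke, S. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- Hanneke, S., Larsen, K. G., and Zhivotovskiy, N. Revisiting agnostic PAC learning. *FOCS*, 2024.
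- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Kearns, M. and Li, M. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.
- Klivans, A., Stavropoulos, K., Tikhonov, S., and Vasilyan, A. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Littlestone, N. and Warmuth, M. The weighted majority algorithm. *Information and Computation*, 1994.
- Neu, G. and Zhivotovskiy, N. Fast rates for online prediction with abstention. *COLT*, 2020.
- Sabato, S., Sarwate, A., and Srebro, N. Auditing: Active learning with outcome-dependent query costs. *NIPS*, 2013.
- Schapire, R. The strength of weak learnability. *Machine Learning*, 1990.
- Talagrand, M. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.
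- Valiant, L. Learning disjunctions of conjunctions. *IJCAI*, 1985.
- Zhang, C. and Chaudhuri, K. Active learning from weak and strong labelers. *NIPS*, 2015.

## A Mathematical Proofs

### A.1 Auxiliary Technical Results

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $\mu_t$ be the conditional mean of $\xi_t$ given the past. Each of the following holds with probability at least $1-\delta$:*

$$\sum_t\xi_t\le\tfrac43\sum_t\mu_t+3\log\tfrac1\delta,\qquad\qquad\sum_t\mu_t\le\tfrac43\sum_t\xi_t+3\log\tfrac1\delta.$$

*Proof.* By convexity, $e^{\theta\xi}\le1+(e^\theta-1)\xi$ on $[0,1]$. Hence $\exp\big(\theta\sum\xi_t-(e^\theta-1)\sum\mu_t\big)$ has expectation at most one. Apply Markov's inequality with $\theta=\pm1/2$. ∎

We also use three published results. In the first two, $\mathcal A$ is a family of sets of VC dimension at most $d$, and $m$ points are drawn i.i.d.

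**Fact A.2** (Blumer et al., 1989). *If $m\ge C(d\log(2/\varepsilon)+\log(1/\delta))/\varepsilon$, then with probability at least $1-\delta$, every $A\in\mathcal A$ of probability greater than $\varepsilon$ contains at least $\varepsilon m/2$ of the points.*

**Fact A.3** (Talagrand, 1994). *With probability at least $1-\delta$, the number of points in every $A\in\mathcal A$ is within $C\sqrt{m(d+\log(1/\delta))}$ of its expectation.*

**Fact A.4** (Aden-Ali et al., 2024). *Consider a realizable distribution for a class of VC dimension $d$, and any rule that maps a sample to a consistent hypothesis in the class. The majority of the rule's outputs on three independent samples of size $m$ has expected error at most $Cd/m$.*

Let $p(z)$ be the probability that a single output of the rule misclassifies $z$. The majority errs whenever the first two outputs do, so Fact A.4 gives

$$P[p^2]\le\frac{Cd}{m+1}\qquad\text{for all } m\ge0.\tag{1}$$

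### A.2 Proof of Theorem 2.1

**The instances.** Let $r=d-1$, and let $x_0,\dots,x_r$ be shattered by $\mathcal H$. Put $b=4\varepsilon$ and $\kappa=(\rho-b)/2>0$. For $\sigma\in\{0,1\}^r$, define the inlier law $P_\sigma$ and the outlier law $O_\sigma$ by the following masses, where $1\le i\le r$.

| Example | $P_\sigma$ | $\rho\,O_\sigma$ |
|---|---|---|
| $(x_i,\sigma_i)$ | $(L+b)/r$ | $\kappa/r$ |
| $(x_i,1-\sigma_i)$ | $L/r$ | $(\kappa+b)/r$ |
| $(x_0,0)$ | $1-2L-b$ | $0$ |

Here $\mathrm{OPT}=L$, and a classifier $\phi$ has excess error at least $\frac br\sum_i|\phi(x_i)-\sigma_i|$. Success therefore implies the event

$$S_\sigma=\Big\{\sum_{i=1}^r|\phi(x_i)-\sigma_i|\le r/4\Big\}.$$

The examples are i.i.d. with law $\lambda(P_\sigma+\rho O_\sigma)$, which does not depend on $\sigma$. Given the examples, their coins are independent. An example at $x_0$ is always an inlier. An example $(x_i,y)$ is an inlier with probability $p+\Delta$ if $y=\sigma_i$, and $p-\Delta$ otherwise, where

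$$p=\frac{L+b/2}{T},\qquad\Delta=\frac{b/2}{T},\qquad T=L+\frac b2+\frac\rho2 .$$

Set

$$v=\frac{\Delta^2}{p(1-p)}=\frac{b^2}{\rho(2L+b)}\le\min\Big\{\frac12,\ \frac{8\varepsilon^2}{\rho(L+\varepsilon)}\Big\}.$$

Consider a successful learner that makes at most $q$ queries, without loss of generality to distinct examples. It suffices to show that $qv\ge cD$. Let $\mathbb P_\sigma$ be the joint law of the examples, the learner's randomness and the answers.

**Dependence on $d$.** Let $\mathbb P_*$ be the same law, except that every query outside $x_0$ is answered by an independent $\mathrm{Bernoulli}(p)$ bit. The likelihood ratio of $\mathbb P_\sigma$ to $\mathbb P_*$ is a product of at most $q$ factors. Under $\mathbb P_*$, each has conditional second moment at most $1+v$. By the Cauchy–Schwarz inequality,

$$\tfrac12\le\mathbb P_\sigma(S_\sigma)^2\le e^{qv}\,\mathbb P_*(S_\sigma).$$

For a fixed $\phi$ and a uniform $\sigma$, Hoeffding's inequality shows that $S_\sigma$ has probability at most $e^{-r/8}$. Averaging over $\sigma$ gives $qv\ge r/8-\log2$.

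**Dependence on $\delta$.** Compare $\sigma=(0,\dots,0)$ with $\sigma=(1,\dots,1)$. Their success events are disjoint. The Hellinger affinity between the two laws of any single answer is at least

$$\sqrt{p^2-\Delta^2}+\sqrt{(1-p)^2-\Delta^2}\ \ge\ 1-v .$$

By induction over the queries, the two joint laws have affinity at least $(1-v)^q$. The two error probabilities of any test sum to at least half the squared affinity. Since $v\le1/2$, this gives $2\delta\ge\frac12e^{-4qv}$, and hence $qv\ge\frac1{12}\log(1/\delta)$ for $\delta\le1/8$.

The second bound implies $\log 2\le4qv$, so the first gives $r\le40qv$. Together they yield $qv\ge cD$. ∎

### A.3 Proof of Lemma 3.1

Weights change only in inlier rounds.

**(a)** In each of the $M$ mistaken rounds, at least half of the total $u$-weight is halved. The final total is thus at most $(3/4)^M|\mathcal F|$. It is also at least $u_h\ge2^{-\sum_{t\in\mathcal I}e_h(Z_t)}$. Take logarithms and use $\log_2(4/3)\ge1/3$.

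**(b)** We track $\sum_hw_h$, which starts at one. Write $s=s_t(X_t)$ and $a=a_t(X_t)\in(0,1]$. In both kinds of update, the hypotheses whose $w$-weight changes are exactly those that disagree with $g_t$ at $X_t$. Their total weight is $s$.

In step 2(c), the sum increases by $s(2^a-1)\le sa\le1$. In step 2(d), we have $s>1$ and $a=1/s$, so the sum decreases by $s(1-2^{-a/2})\ge sa/4=1/4$. If step 2(d) is executed $B$ times, then at the end

$$0<\sum_hw_h\le1+M-B/4.\tag{2}$$

The number of suspect inliers is therefore $M+B\le5M+4$.

**(c)** The final value of $\log_2(|\mathcal F|\,w_h)$ equals the sum in (c) restricted to the suspect inliers. In every other inlier round $g_t(X_t)=Y_t$, so the omitted term is nonpositive. Finally, $w_h\le1+M$ by (2). ∎

### A.4 Proof of Theorem 3.2

We show that, with probability at least $1-C\delta$, the excess error is at most $C\varepsilon$ and the query bound holds. Rescaling $\varepsilon$ and $\delta$ then gives the theorem. To make the query bound hold always, stop the algorithm if it exceeds the budget.

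The proof uses a constant number of events, each failing with probability at most $\delta$, and we work on their intersection.

**Step 1: the finite class.** Fix $h^*\in\mathcal H$ with $\operatorname{err}(h^*)\le\mathrm{OPT}+\varepsilon$. Let $h^\circ\in\mathcal F$ be the hypothesis that agrees with $h^*$ on the whole first block.

By Lemma A.1, this block contains at least $\frac34(C_0-3)\Lambda/\varepsilon$ inliers. Given the coins, they are i.i.d. For large $C_0$, Fact A.2 applies to the sets $\{h\ne h^*\}$, $h\in\mathcal H$. It gives $P(h^\circ\ne h^*)\le\varepsilon$, and so

$$\operatorname{err}(h^\circ)\le\mathrm{OPT}+2\varepsilon\le2\tau.\tag{3}$$

Sauer's lemma and the inequality $d\log(\Lambda/d)\le\Lambda$ give

$$\log|\mathcal F|+\log(1+n_1)\le d\log\frac{en_1}d+\log(1+n_1)\le C\Lambda.\tag{4}$$

From now on we condition on the first block, which fixes $\mathcal F$ and $h^\circ$.

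**Step 2: the size of the deferred region.** In the second block, $g_t$, $s_t$ and $a_t$ are determined by the earlier examples and coins. For any function $\psi_t$ so determined, $\mathbb I[t\in\mathcal I]\,\psi_t(Z_t)$ has conditional mean $\lambda P[\psi_t]$, whatever the adversary does.

Lemma A.1 and (3) show that $h^\circ$ makes at most $C(\tau\lambda n_1+\Lambda)$ mistakes on the inliers. Since $\Lambda\le\tau\lambda n_1$, Lemma 3.1(a,b) and (4) give

$$\#\{\text{suspect inliers}\}\le C\tau\lambda n_1.\tag{5}$$

We have $1-a_t\le\mathbb I[s_t>1]$, and every example with $s_t(X_t)>1$ is suspect. By Lemma A.1 and (5),

$$\lambda n_1P[W]\le\sum_t\lambda P(s_t>1)\le C\tau\lambda n_1,\qquad\text{so}\qquad P[W]\le C\tau.\tag{6}$$

**Step 3: the error outside the deferred region.** With all functions evaluated at $X_t$, let

$$U_t=\mathbb I[t\in\mathcal I]\,a_t\,\mathbb I[g_t\ne Y_t,\ h^\circ=Y_t],\qquad V_t=\mathbb I[t\in\mathcal I]\,a_t\,\mathbb I[g_t=Y_t,\ h^\circ\ne Y_t].$$

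Denote their conditional means by $\bar U_t$ and $\bar V_t$. Apply Lemma A.1, then Lemma 3.1(c) with (4), then Lemma A.1 again:

$$\sum_t\bar U_t\le\tfrac43\sum_tU_t+C\Lambda\le\tfrac23\sum_tV_t+C\Lambda\le\tfrac89\sum_t\bar V_t+C\Lambda .$$

Now $\bar U_t-\bar V_t=\lambda P[a_t(e_{g_t}-e_{h^\circ})]$. Dividing by $\lambda n_1$ gives

$$\frac1{n_1}\sum_tP\big[a_t(e_{g_t}-e_{h^\circ})\big]\le C\varepsilon.\tag{7}$$

**Step 4: removing the outliers' contribution.** Condition on the first two blocks, and put $m=\lambda n_2$. Then $\tau D/\varepsilon^2\le m\le2\tau D/\varepsilon^2$. Since $\varepsilon\le\min\{\tau,\rho\}$,

$$\sqrt{m\tau D}\le\varepsilon m,\qquad D\le\varepsilon m,\qquad D/\pi\le\varepsilon m.\tag{8}$$

Split $K$ into its inliers $K_0$ and its outliers $K_1$. By Lemma A.1, (6) and (8),

$$|K_0|\le C\tau m,\qquad|K_1|\le C\rho m,\qquad mP[W]\le\tfrac43|K_0|+3D.\tag{9}$$

Let $R(h)=\sum_{t\in K_0}e_h(Z_t)$. Then

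$$\hat R(h)-R(h)=\frac1\pi\sum_{t\in K_1}(\pi-N_t)\,e_h(Z_t).$$

Condition on the third block and on $K$. The total $J=\sum_{t\in K_1}N_t$ is Poisson with mean $\nu=\pi|K_1|$, so $|J-\nu|\le C(\sqrt{\nu D}+D)$ by the standard Poisson tail bound. Given $J$, the counts $N_t$ are those of $J$ independent uniform draws from $K_1$. Applying Fact A.3 to these draws gives

$$\max_{h\in\mathcal F}|\hat R(h)-R(h)|\le\frac{C\sqrt{JD}+|J-\nu|}{\pi}\le C\Big(\sqrt{\frac{|K_1|D}{\pi}}+\frac D\pi\Big)\le C\varepsilon m.$$

The last step uses (8), (9) and $\pi=\rho/\tau$. Since $\hat h$ minimizes $\hat R$,

$$R(\hat h)-R(h^\circ)\le C\varepsilon m.\tag{10}$$

**Step 5: the error on the deferred region.** We claim that

$$P\big[W(e_{\hat h}-e_{h^\circ})\big]\le C\varepsilon.\tag{11}$$

We may assume that the left side is positive. Let $P_W$ be the law with density $W/P[W]$ with respect to $P$, and let $\theta=P_W[e_{\hat h}-e_{h^\circ}]\in(0,1]$.

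Given the first two blocks and $|K_0|$, the kept inliers are i.i.d. from $P_W$. Fact A.3 holds uniformly over $\mathcal F$, so together with (8)–(10) it gives

$$|K_0|\,\theta\le R(\hat h)-R(h^\circ)+C\sqrt{|K_0|D}\le C\varepsilon m.$$

By (9), $mP[W]\,\theta\le\frac43|K_0|\theta+3D\le C\varepsilon m$. This is (11).

**Step 6: conclusion.** The loss $|\phi(x)-y|$ is affine in $\phi(x)\in[0,1]$. Therefore

$$\operatorname{err}(\phi)-\operatorname{err}(h^\circ)=\frac1{n_1}\sum_tP\big[a_t(e_{g_t}-e_{h^\circ})\big]+P\big[W(e_{\hat h}-e_{h^\circ})\big].$$

By (3), (7) and (11), $\operatorname{err}(\phi)\le\mathrm{OPT}+C\varepsilon$.

Algorithm 1 queries only outliers and suspect inliers. By Lemma A.1 and (5), it makes at most $C(\eta+\tau\lambda)n_1\le C(\rho+\tau)\Lambda/\varepsilon$ queries.

Algorithm 2 makes at most $\min\{|K|,\sum_{t\in K}N_t\}$ queries, and $|K|\le C(\tau+\rho)m$ by (9). If $\rho\ge\tau$, then $|K|\le C\rho m$. If $\rho<\tau$, the Poisson tail bound gives $\sum_{t\in K}N_t\le C(\pi|K|+D)\le C\rho m$. In both cases the count is at most $C\rho\tau D/\varepsilon^2$.

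Substituting $\tau=L+\varepsilon$, and using $\varepsilon\le\rho$ and $D\le\Lambda$, gives the bound on $q$. The bound on $n=2n_1+n_2$ follows from the definitions. ∎

### A.5 Proof of Theorem 3.3

**A subroutine.** Take any sequence of examples that contains $k$ outliers and whose inliers are all labeled correctly by some $h^*\in\mathcal H$. For $j=1,2,3$:

- Among the hypotheses consistent with the inliers verified so far, let $h_j$ make the fewest mistakes on the whole sequence. Break ties by a fixed rule.
- If $j\le2$, verify every example that $h_j$ misclassifies.

Return the majority of $h_1,h_2,h_3$.

The hypothesis $h^*$ is always eligible and makes at most $k$ mistakes, so at most $2k$ queries are used. An inlier misclassified by $h_i$ is classified correctly by every later $h_j$. Hence at most one of the three hypotheses errs on any inlier, and the majority is consistent with *all* inliers. It belongs to the class $\mathcal H_3\supseteq\mathcal H$ of majorities of three hypotheses, which has VC dimension $O(d)$ by Sauer's lemma.

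**The learner.** Draw a pool of $n=\lceil C_1d\log(2/\varepsilon)/(\lambda\varepsilon)\rceil$ examples. From the pool, draw three independent samples of size $m=\lceil C_2d/(\lambda\varepsilon)\rceil$ with replacement. Run the subroutine separately on each, obtaining $f_1,f_2,f_3$, and output their majority $f$. The three runs can proceed in parallel, so two batches of queries suffice.

**Queries.** Since $\mathrm{OPT}=0$, almost surely some member of $\mathcal H$ labels all inliers of the pool correctly. Since $\varepsilon\le\rho$, both $\lambda n$ and $\eta n$ are at least $C_1$. For large $C_1$, Lemma A.1 shows that with probability at least $0.98$ the pool has an inlier fraction of at least $\lambda/2$ and an outlier fraction of at most $2\eta$. Fix such a pool.

The expected number of queries is at most $12\eta m=O(\rho d/\varepsilon)$. We stop the learner at $100$ times this bound, which happens with probability at most $0.01$.

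**Error on the pool.** Let $\hat P$ be the empirical law of the pool's inliers. Condition on the positions and values of the outliers in the three samples. Sample $j$ then contains some number $m_j$ of independent draws from $\hat P$. The subroutine is a deterministic rule that maps these draws to a consistent member of $\mathcal H_3$.

Let $p_j(z)$ be the conditional probability that $f_j$ misclassifies $z$. By independence and (1), the conditional expectation of $\hat P[e_f]$ is at most

$$\sum_{i<j}\hat P[p_ip_j]\le\sum_j\hat P[p_j^2]\le\sum_j\frac{Cd}{m_j+1}.$$

Each $m_j$ is binomial with $m$ trials and success probability at least $\lambda/2$, so $\mathbb E[1/(m_j+1)]\le2/(\lambda m)$. For large $C_2$, Markov's inequality gives $\hat P[e_f]<\varepsilon/2$ with probability at least $0.99$.

**Error on the population.** Majorities of three members of $\mathcal H_3$ form a fixed class of VC dimension $O(d)$. Apply Fact A.2 to its error sets, using the inliers of the pool. For large $C_1$, except with probability $0.01$, every member with $\hat P[e_f]<\varepsilon/2$ has $\operatorname{err}(f)\le\varepsilon$. The total failure probability is at most $0.05<1/8$. ∎

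### A.6 Proof of Corollary 3.4

The lower bound is Theorem 2.1, and the first term in Theorem 3.2 is at most $Q^*$.

For the second term, $\varepsilon\le\rho$ gives $(\rho+L)/\varepsilon\le\rho(L+\varepsilon)/\varepsilon^2$. That term is therefore at most $(\Lambda/D)Q^*\le\ell Q^*$.

In case 1, the second term is at most $2\max\{\rho,L\}\,\ell D/\varepsilon\le2\rho LD/\varepsilon^2$. In case 2, $\Lambda\le2D$. Case 3 is Theorem 3.3. ∎

### A.7 Proof of Proposition 4.1

In each part, the target is chosen uniformly at random and the law of the examples does not depend on it. In parts 1 and 3, masses are normalized as in Appendix A.2, so the inliers have total mass $1$ and the outliers have total mass $\rho$. Any unassigned mass is placed, with label $0$, on an extra point where every hypothesis predicts $0$.

**Part 1.** Let $N=1+\lfloor1/(2\varepsilon)\rfloor$, and let $h_j=\mathbb I[x=j]$ for $j\in[N]$. Under target $j$, the inliers are uniform on $[N]\setminus\{j\}$ with label $0$. The outliers put mass $1/(N-1)$ on $(j,0)$.

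Every $h_i$ with $i\ne j$ has error at least $2\varepsilon$, so a proper learner must find $j$. A query only tests whether one point equals $j$. With $q$ queries, the success probability is at most $(q+1)/N$.

**Part 2.** Use the same class with $N=\lfloor1/(4\varepsilon)\rfloor$. The features are uniform on $[N]$ and labeled by $h_j$. The adversary overwrites every label $1$ with $0$.

A classifier of error at most $\varepsilon$ satisfies $\sum_i|\phi(i)-h_j(i)|\le1/4$, which identifies $j$. The success probability is again at most $(q+1)/N$.

**Part 3.** Let $\gamma=32\varepsilon$ and $N=\lfloor\min\{\rho/(2\gamma),\gamma^{-1/2}\}\rfloor$. We have $N\ge8$ if $c$ is small. On an $N\times N$ grid, let $h_{ij}$ equal $1$ on row $i$ except at the cell $(i,j)$, and $0$ elsewhere. This class has VC dimension two.

Give every cell mass $\gamma$ with label $0$, and mass $\gamma/N$ with label $1$. Under target $h_{ij}$, the correctly labeled examples are the inliers and the others are the outliers. The two totals do not depend on $(i,j)$, and they are at most $\gamma N^2\le1$ and $2\gamma N\le\rho$. A query reveals only the target's value at one cell.

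Suppose that at most $N^2/8$ cells are queried in a single batch. With probability at least $3/4$, the set $U$ of unqueried cells in row $i$ has size at least $N/2$. In that case $(i,j)\in U$ with probability at least $1/2$. Given these events and $i$, the cell $(i,j)$ is uniform in $U$ and independent of the output $\phi$. There are two possibilities.

- If $\phi\le1/2$ on at least half of $U$, the error is at least $(N/4-1)\gamma/(2N)\ge2\varepsilon$.
- Otherwise, with probability at least $1/2$ we have $\phi(i,j)>1/2$, and the error exceeds $\gamma/2$.

The learner therefore fails with probability at least $3/16>1/8$. Hence more than $N^2/8=\Omega(\min\{\rho^2/\varepsilon^2,1/\varepsilon\})$ queries are necessary. ∎
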